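\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\nabla\!\cdot}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\title{\bf On Robust Almost Global Stability:\\ A Localized Lyapunov Density Theorem and Its Converse\\ for Systems with Uniformly Bounded Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compact invariant set $A$ of a forward complete $C^1$ vector field on $\R^n$ is known to attract almost all solutions if it has a Lyapunov density. We show that the density is needed only on a set of approximately recurrent points and near infinity. This localized criterion applies to some systems that have no $C^1$ Lyapunov density at all. We then prove a converse. Call almost global stability robust if it survives all time-periodic perturbations of the vector field that vanish on $A$ and that, together with their divergence, stay below some positive continuous function off $A$. If $n\ge2$ and solutions are uniformly bounded, robust almost global stability is equivalent to the strict form of the localized criterion, and the densities can be taken $C^\infty$. No local stability of $A$ is assumed, and for $n\ge3$ it suffices to test time-invariant perturbations. If $A$ is moreover Lyapunov stable, robustness is equivalent to the existence of one strict $C^\infty$ Lyapunov density on the whole complement of $A$.
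\end{abstract}

\section{Introduction}

Unstable equilibria and other repelling sets often prevent a system from being globally asymptotically stable. In that case one asks instead for \emph{almost global stability}, meaning that the solutions from Lebesgue almost all initial states converge to the target. This point of view goes back to Milnor \cite{Milnor}. Rantzer \cite{Rantzer01} found a certificate for it, now called a Lyapunov density, which leads to convex methods of feedback design \cite{PPR}. Versions for invariant sets were proved in \cite{VM,RVFG} for a compact state space and a locally attracting target. Karabacak, Wisniewski and Leth \cite{KWL} removed both of these assumptions. Masubuchi and Kikuchi \cite{MK} later treated time-varying and periodic systems without assuming local stability or forward completeness.

Much less is known about which systems possess such a certificate. The converse theorems in \cite{Rantzer02,Monzon,MK} start from an asymptotically stable equilibrium. Those in \cite{VM,RVFG} assume local attraction and produce measures or weak solutions. Recently, Lorenzetti and Weiss \cite{LW} characterized almost global attraction, up to finite escape, by the strong stability of certain Frobenius--Perron semigroups. They need no local stability, but they describe the link with densities only heuristically. There are also real obstructions: as Angeli observed \cite{Angeli03,Angeli04}, a saddle with negative divergence is incompatible with a smooth density that is positive around it. For Lyapunov functions, the corresponding question has a well-known answer: a smooth Lyapunov function exists exactly when stability is robust \cite{CLS,TP}.

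In this paper, we weaken the hypothesis of the continuous-time theorem of \cite{KWL} and obtain an answer of the same kind for densities. The relevant perturbations turn out to be those that are small \emph{together with their divergence}. We summarize the results here and give the full statements in Sections~\ref{sec:direct}--\ref{sec:global}.

As in \cite{KWL}, we consider throughout a system
\begin{equation}\label{eq:sys}
\dot x=F(x),\qquad F\in C^1(\R^n,\R^n),
\end{equation}
whose solutions $\phi_t(x)$ exist for all $t\ge0$, and a nonempty compact set $A$ with $\phi_t(A)\subset A$ for $t\ge0$. We write $\Omega=\R^n\setminus A$. A \emph{Lyapunov density} for $A$ is a function $\rho\in C^1(\Omega)$ that is integrable outside every neighbourhood of $A$ and satisfies
\begin{equation}\label{eq:ineq}
\rho>0,\qquad \dv(\rho F)>0
\end{equation}
almost everywhere. We call it \emph{strict} if \eqref{eq:ineq} holds everywhere. The theorem of \cite{KWL} says that a Lyapunov density implies almost global stability of $A$. A \emph{localized} Lyapunov density is only required to exist on the approximate closed orbits of \eqref{eq:sys} in $\Omega$ and, separately, outside some ball. Solutions are \emph{uniformly bounded} if the forward orbit of every bounded set is bounded.

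\medskip\noindent
\textbf{Main result:} A localized Lyapunov density implies that $A$ is almost globally stable. If $n\ge2$ and solutions are uniformly bounded, then a strict localized Lyapunov density exists if and only if almost global stability of $A$ is robust in the sense of Definition~\ref{def:robust}. If $A$ is also Lyapunov stable, this equivalence remains true with the word ``localized'' removed.
\medskip

Section~\ref{sec:prelim} collects definitions and tools. The localized theorem is proved in Section~\ref{sec:direct} and its converse in Section~\ref{sec:converse}. Section~\ref{sec:global} determines, for uniformly bounded solutions, when a strict density exists on all of $\Omega$. The examples in Section~\ref{sec:examples} show that the localized theorem is strictly stronger than that of \cite{KWL}, and that almost global stability alone does not yield a Lyapunov density.

\section{Preliminary Definitions and Tools}\label{sec:prelim}

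\subsection{Perturbations}

A \emph{gauge} is a continuous function $\delta:\Omega\to(0,\infty)$. By Tietze's theorem, a positive continuous function on a relatively closed subset of $\Omega$ extends to a gauge. A \emph{$\delta$-perturbation} is a field $V\in C^1(\R\times\R^n,\R^n)$ that is periodic in $t$ with any period, vanishes for $x\in A$, and satisfies
\[
|V(t,x)|\le\delta(x),\qquad |\dv V(t,x)|\le\delta(x)\qquad (t\in\R,\ x\in\Omega).
\]
Divergences are taken in $x$, and no bound is imposed on other derivatives. Time-invariant fields count as periodic. We write $\phi^V_t(x)$ for the solution of
\begin{equation}\label{eq:pert}
\dot x=F(x)+V(t,x)
\end{equation}
that starts from $x$ at time $0$, and put $J^V_t(x)=\det D\phi_t^V(x)$. The set $A$ remains invariant for \eqref{eq:pert}. For a $C^1$ function $\rho$, Liouville's formula gives
\begin{equation}\label{eq:liouville}
\frac{d}{dt}\Big[\rho(\phi^V_t(x))J^V_t(x)\Big]
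=\big[\dv\big(\rho(F+V)\big)\big](t,\phi^V_t(x))\,J^V_t(x).
\end{equation}

\begin{definition}[Robust almost global stability]\label{def:robust}
The set $A$ is \emph{robustly almost globally stable} if there is a gauge $\delta$ such that, for every $\delta$-perturbation $V$ and almost every $x$, the solution $\phi^V_t(x)$ exists for all $t\ge0$ and converges to $A$.
\end{definition}

We say that $V$ \emph{creates a sink} if \eqref{eq:pert} has a periodic, possibly constant, solution in $\Omega$ whose image attracts the solutions from a nonempty open set of initial states.

\subsection{Approximate Recurrence}

A \emph{$\delta$-path} is a piecewise $C^1$ curve $\gamma:[0,T]\to\Omega$, $T>0$, with $|\dot\gamma-F(\gamma)|<\delta(\gamma)$. At a corner this is required of both one-sided derivatives. A closed $\delta$-path is a \emph{$\delta$-loop}, and $R_\delta$ denotes the union of all $\delta$-loops. This is a form of Conley's chain recurrence \cite{Conley}, with a variable tolerance as in Hurley \cite{Hurley}. The \emph{action} of a $\delta$-path is
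\[
I_\delta(\gamma)=\int_0^T(\dv F-\delta)(\gamma(t))\,dt .
\]
Adding a small affine function of $t$ moves the endpoints of a $\delta$-path to any nearby positions. The result is still a $\delta$-path, and its action depends continuously on the displacement. It follows that $R_\delta$ is a disjoint union of open \emph{classes}, two points being in the same class when they lie on a common $\delta$-loop.

\begin{lemma}\label{lem:rec}
{\rm(i)} The closure of $R_{\delta/2}$ in $\Omega$ is contained in $R_\delta$.

{\rm(ii)} Let $V$ be a $(\delta/2)$-perturbation. If a solution of \eqref{eq:pert} has an $\omega$-limit point $y\in\Omega$, then $y\in R_\delta$ and the solution eventually stays in $R_\delta$.
\end{lemma}

\begin{proof}
Fix $y\in\Omega$ and a closed ball $B\subset\Omega$ centred at $y$. The speed of $\delta$-paths is bounded in $B$. Hence there is $s>0$ such that a $\delta$-path starting or ending in the concentric ball of half the radius stays in $B$ during its first or last $s$ time units, respectively. Let $\gamma$ be a $(\delta/2)$-path of duration $T\ge2s$ with both ends near $y$, and consider
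\[
\gamma(t)+\Big(1-\frac ts\Big)^+(y-\gamma(0))+\Big(1-\frac{T-t}s\Big)^+(y-\gamma(T)).
\]
By uniform continuity of $F$ and $\delta$ near $B$, this is a $\delta$-loop through $y$ whenever the ends of $\gamma$ lie in a neighbourhood of $y$ that does not depend on $\gamma$. The loop contains $\gamma([s,T-s])$.

For (i), take for $\gamma$ a $(\delta/2)$-loop through a point near $y$, traversed sufficiently often. In (ii) the solution never meets $A$. Take for $\gamma$ its piece between two visits near $y$, and let the second visit be arbitrarily late.
\end{proof}

\subsection{Two Cut-off Constructions}

The first construction gives cut-off functions that decrease only slowly along solutions.

\begin{lemma}\label{lem:slow}
Let $K$ be compact, let $T>0$, and let $N$ be an open set containing $\phi_t(K)$ for all $t\in[0,T]$. Then there is $\chi\in C_c^\infty(N)$ with $0\le\chi\le1$, $\chi=1$ on $K$, and $F\cdot\nabla\chi\ge-2/T$.
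\end{lemma}

\begin{proof}
Choose a smooth compactly supported $h_0:\R^n\to[0,1]$, equal to $1$ near $K$, with $\phi_t(\supp h_0)\subset N$ for $t\in[0,T]$. Put $h_t=h_0\circ\phi_t^{-1}$, extended by zero outside $\phi_t(\R^n)$. These functions are uniformly Lipschitz for $t\in[0,T]$. Therefore
\[
h=\sup_{0\le t\le T}(h_t-t/T)^+
\]
is Lipschitz, equals $1$ near $K$, and has compact support in $N$. We have $h_{t+s}(\phi_s(x))=h_t(x)$ if $t+s\le T$, and $h_t(x)-(t+s)/T<0$ otherwise. Thus $h(\phi_s(x))\ge h(x)-s/T$ for $s\ge0$, and so $F\cdot\nabla h\ge-1/T$ almost everywhere. Since $\nabla h$ is bounded and $F$ is continuous, a sufficiently fine mollification of $h$ has the required properties.
\end{proof}

The second construction cuts off a vector field without losing control of its divergence. It uses the following coordinates near a set $\Gamma$ that is either a point or an embedded closed $C^2$ curve.

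If $\Gamma$ is a point, let $\pi(x)$ be that point and put $y=x-\pi(x)$. If $\Gamma$ is a curve with a regular periodic parametrization $\gamma$, its normal bundle is orientable and hence trivial. Choose a smooth periodic $n\times(n-1)$ matrix $Q(\theta)$ uniformly close to an orthonormal normal frame. Then
\begin{equation}\label{eq:tube}
x=\Psi(\theta,y)=\gamma(\theta)+Q(\theta)y
\end{equation}
defines $C^2$ coordinates near $\Gamma$, and we put $\pi(x)=\gamma(\theta)$. In both cases $\pi$ and $y$ are $C^2$ functions of $x$, and near $\Gamma$ we have $|D\pi|\le2$, $|Dy|\le2$ and $|x-\pi(x)|\le2|y|$.

\begin{lemma}\label{lem:cut}
There is a constant $C_n\ge1$, depending only on $n$, with the following property. Let $\Gamma\subset\Omega$ be as above, and let $W$ be a $C^1$ field near $\Gamma$ with $|W|<\delta$ and $|\dv W|<\delta$ on $\Gamma$. Assume that $\dim\Gamma\le n-2$ or that $W=0$ on $\Gamma$. Then there is a $C^1$ field $V$ with compact support in $\Omega$ such that $V=W$ near $\Gamma$, $|V|\le C_n\delta$ and $|\dv V|\le C_n\delta$.

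If $\Gamma$ is a point depending smoothly on a parameter $t$ in a compact interval or a circle, and $W$ is $C^1$ in $(t,x)$, then $V$ can be taken $C^1$ in $(t,x)$ and equal to $W$ on balls of a fixed radius.
\end{lemma}

\begin{proof}
Identify $W$ with the $(n-1)$-form $\omega=\iota_W(dx_1\wedge\dots\wedge dx_n)$, so that $d\omega$ corresponds to $\dv W$. Put $\pi_s(x)=\pi(x)+s(x-\pi(x))$, and let $H$ be the homotopy operator of the Poincar\'e lemma:
\[
(H\alpha)_x(v_1,\dots,v_{k-1})=\int_0^1\alpha_{\pi_s(x)}\big(x-\pi(x),D\pi_sv_1,\dots,D\pi_sv_{k-1}\big)\,ds
\]
for a $k$-form $\alpha$, with $H=0$ on functions. Then $\omega-\pi^*\omega=dH\omega+Hd\omega$. Either of our two assumptions gives $\pi^*\omega=0$.

Fix a smooth $\chi_1$ with values in $[0,1]$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Put $\chi=\chi_1(y/r)$, and let $V$ correspond to the $C^1$ form
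\[
\tilde\omega=\chi\omega+d\chi\wedge H\omega .
\]
Then $V=W$ for $|y|\le r$, and
\[
d\tilde\omega=\chi\,d\omega+d\chi\wedge(\omega-dH\omega)=\chi\,d\omega+d\chi\wedge Hd\omega .
\]
On the support of $\chi$ we have $|x-\pi(x)|\le4r$, while $r|d\chi|$ is bounded by a constant. Hence $|V(x)|$ and $|\dv V(x)|$ are at most $C_n$ times the maxima of $|W|$ and $|\dv W|$, respectively, on the segment from $\pi(x)$ to $x$. For small $r$, compactness of $\Gamma$ shows that both maxima are less than $\delta(x)$. In the presence of a parameter we use the same formula with a single $r$.
\end{proof}

\section{Localized Lyapunov Densities}\label{sec:direct}

A solution can fail to converge to $A$ in two ways: it can keep returning to a compact subset of $\Omega$, or it can tend to infinity. In this section we exclude each of these by a density defined only where that behaviour can occur.

\begin{definition}[Localized Lyapunov density]
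Let $\delta$ be a gauge and let $A\subset\{|x|<r\}$. A pair $\rho\in C^1(R_\delta)$, $\rho_\infty\in C^1(\{|x|>r\})$ is a \emph{localized Lyapunov density for $A$} if the following conditions hold on the respective domains:
\begin{itemize}
\item[] LLD1: $\rho>0$ and $\rho_\infty>0$ almost everywhere.
\item[] LLD2: $\rho_\infty$ is integrable.
\item[] LLD3: $\dv(\rho F)>0$ and $\dv(\rho_\infty F)>0$ almost everywhere.
\end{itemize}
It is \emph{strict} if LLD1 and LLD3 hold everywhere. If $R_\delta$ is empty, the conditions on $\rho$ are void.
\end{definition}

\begin{theorem}[Almost global stability from a localized density]\label{th:direct}
If $A$ has a localized Lyapunov density, then $A$ is almost globally stable. If the density is strict, then $A$ is robustly almost globally stable.
\end{theorem}

\begin{remark}
A Lyapunov density restricts to a localized one for every $\delta$. Thus Theorem~\ref{th:direct} contains the continuous-time theorem of \cite{KWL}. One need not compute $R_\delta$, since it is enough to find $\rho$ on an open set containing it; see Example~\ref{ex:stop}. That densities yield robustness is the idea behind Angeli's almost input-to-state stability \cite{Angeli04}.
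\end{remark}

The next lemma is the Frobenius--Perron argument of \cite{KWL}, applied to the solutions that remain in a given open set. For periodic systems, compare \cite{MK}.

\begin{lemma}\label{lem:occ}
Let $V$ be a perturbation, let $D\subset\Omega$ be open, and let $\rho\in C^1(D)$ be positive almost everywhere. Suppose that $\dv(\rho(F+V))\ge b$ on $\R\times D$, where $b\in C(D)$ is positive almost everywhere. Let $B\subset D$ be a Borel set with $\int_B\rho\,dx<\infty$. Then the initial states whose solutions exist for all $t\ge0$, eventually stay in $D$, and spend infinite time in $B$ form a null set.
\end{lemma}

\begin{proof}
Let $\tau>0$ be a period of $V$ and put $S=\phi^V_\tau$, a diffeomorphism between open sets. Let $E$ be the set of initial states whose solutions exist and stay in $D$ for all $t\ge0$. It is a countable intersection of open sets, and $S(E)\subset E$. The Frobenius--Perron operator $\PP$ of $S|_E$ is given by $(\PP f)(Sx)J^V_\tau(x)=f(x)$ for $x\in E$, and by $\PP f=0$ on $E\setminus S(E)$.

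By continuity, $\rho\ge0$ and $b\ge0$. By \eqref{eq:liouville}, the quantity $\rho(\phi_t^V(x))J_t^V(x)$ is nondecreasing for $x\in E$, and its increase over $[0,\tau]$ is positive if $b(x)>0$. Hence $\rho_0=\rho-\PP\rho$ is positive almost everywhere on $E$. Telescoping gives $\sum_{k\ge0}\PP^k\rho_0\le\rho$. Therefore
\begin{align*}
\int_E\rho_0(x)\int_0^\infty1_B(\phi^V_t(x))\,dt\,dx
&=\int_0^\tau\!\!\int_E\sum_{k\ge0}(\PP^k\rho_0)(x)\,1_B(\phi_s^V(x))\,dx\,ds\\
&\le\int_0^\tau\!\!\int_E(\rho1_B)(\phi^V_s(x))\,J^V_s(x)\,dx\,ds
\le\tau\int_B\rho\,dx<\infty .
\end{align*}
So almost every solution from $E$ spends finite time in $B$. A solution that eventually stays in $D$ starts in some $S^{-k}(E)$, and preimages of null sets under $S^k$ are null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:direct}]
For the first assertion take $V=0$, $D=R_\delta$ and $D_\infty=\{|x|>r+1\}$.

For the second take $D=R_{\delta/2}$ and the same $D_\infty$. By Lemma~\ref{lem:rec}(i), there is a gauge $\delta'\le\delta/4$ such that
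\[
\delta'(\rho+|\nabla\rho|)\le\tfrac12\dv(\rho F)\ \text{ on }D,\qquad
\delta'(\rho_\infty+|\nabla\rho_\infty|)\le\tfrac12\dv(\rho_\infty F)\ \text{ on }D_\infty .
\]
Let $V$ be a $\delta'$-perturbation. In both cases $\dv(\rho(F+V))\ge\frac12\dv(\rho F)$ on $D$, and the same holds for $\rho_\infty$ on $D_\infty$.

\emph{Step 1: almost every solution converges to $A$ or tends to infinity.} This step does not use $\rho_\infty$. Suppose a solution has an $\omega$-limit point $y\in\Omega$. By Lemma~\ref{lem:rec}(ii), $y\in D$ and the solution eventually stays in $D$. Its speed is bounded near $y$, so it spends infinite time in every neighbourhood of $y$. Applying Lemma~\ref{lem:occ} to the closed balls in $D$ with rational centre and radius, we see that such solutions start in a null set.

Every other maximal solution eventually leaves each compact set $\{x:\operatorname{dist}(x,A)\ge\eps,\ |x|\le1/\eps\}$ for good. Being continuous, it either converges to $A$ or tends to infinity, in finite or infinite time.

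\emph{Step 2: there is no finite escape.} For $V=0$ this is assumed. Otherwise choose concentric open balls $B_1\subset B_2\subset\cdots$ exhausting $\R^n$, with $A\subset B_1$ and $\phi_t(\overline B_k)\subset B_{k+1}$ for $t\in[0,1]$. Lemma~\ref{lem:slow} gives $\chi_k\in C_c^\infty(B_{k+1})$ with $\chi_k=1$ on $\overline B_k$ and $F\cdot\nabla\chi_k\ge-2$. The sum $\sum_k|\nabla\chi_k|$ is locally finite, so we may also require $\delta'\sum_k|\nabla\chi_k|\le1$. Then $(F+V)\cdot\nabla\chi_k\ge-3$. Each passage from $\partial B_k$ to $\partial B_{k+1}$ therefore takes at least time $1/3$.

\emph{Step 3: almost no solution tends to infinity.} By Step 2, such a solution exists for all $t\ge0$. It eventually stays in $D_\infty$, and so spends infinite time there. Lemma~\ref{lem:occ}, applied to $\rho_\infty$ with $B=D_\infty$, completes the proof.
\end{proof}

\section{The Converse Theorem}\label{sec:converse}

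We now show that if no strict density exists on any $R_\delta$, then arbitrarily small perturbations create sinks. Nothing is assumed about the behaviour of solutions near $A$.

\begin{theorem}[Characterization of robust almost global stability]\label{th:converse}
Let $n\ge2$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] For some gauge $\delta$ and every $\delta$-perturbation, almost every solution of \eqref{eq:pert} converges to $A$ or tends to infinity.
\item[\rm(b)] For some gauge $\delta$, no $\delta$-perturbation creates a sink.
\item[\rm(c)] For some gauge $\delta$, every $\delta$-loop $\gamma$ satisfies $I_\delta(\gamma)\ge0$.
\item[\rm(d)] For some gauge $\delta$, there is $\rho\in C^\infty(R_\delta)$ satisfying \eqref{eq:ineq} everywhere on $R_\delta$.
\end{itemize}
If the solutions of \eqref{eq:sys} are uniformly bounded, these are also equivalent to each of the following.
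\begin{itemize}
\item[\rm(e)] $A$ has a strict localized Lyapunov density.
\item[\rm(f)] $A$ is robustly almost globally stable.
\end{itemize}
The density in {\rm(e)} can then be taken $C^\infty$. If $n\ge3$, the equivalences remain valid when only time-invariant perturbations are admitted in {\rm(a)}, {\rm(b)} and {\rm(f)}.
\end{theorem}

\begin{remark}
The proof adapts several classical ideas. Lemma~\ref{lem:close} plays the role of the $C^0$ closing lemma and of Franks' lemma \cite{Franks}, here under a constraint on the divergence. The function $u$ used for (c)$\Rightarrow$(d) is an action potential in the sense of Ma\~n\'e \cite{Mane}. Lemma~\ref{lem:meas}(ii) is a standard separation argument in the style of Sullivan \cite{Sullivan}; see \cite{Furtat} for a recent related study of weighted volume contraction on compact sets.
\end{remark}

We first realize approximate solutions as true solutions of perturbed systems. The perturbation redistributes the change of volume equally over all transverse directions, so that a net loss of volume becomes attraction.

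\begin{lemma}\label{lem:close}
Let $\gamma:[0,T]\to\Omega$ be a $\delta$-path.
\begin{itemize}
\item[\rm(i)] If $n\ge2$ and $\eps>0$, there are a $2C_n\delta$-perturbation $V$ and a point $x$ such that $|\phi^V_t(x)-\gamma(t)|<\eps$ on $[0,T]$ and $\log J_T^V(x)<I_\delta(\gamma)+\eps$.
\item[\rm(ii)] If $n\ge2$ and $\gamma$ is a loop with $I_\delta(\gamma)<0$, then some $2C_n\delta$-perturbation creates a sink.
\item[\rm(iii)] Let $\gamma$ be a loop with $I_\delta(\gamma)<0$. Suppose that $n\ge3$, or that $\gamma$ is an equilibrium of \eqref{eq:sys} or a periodic orbit traversed once. Then some time-invariant $2C_n\delta$-perturbation creates a sink.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), prolong $\gamma$ at both ends by short arcs of solutions of \eqref{eq:sys}. In (ii), extend it periodically. By compactness, the inequality $|\dot\gamma-F(\gamma)|<\delta(\gamma)$ holds with a positive margin. Since the norm is convex, a fine mollification of $\gamma$ is again a $\delta$-path. It is uniformly close to $\gamma$ and has almost the same action. We may thus assume that $\gamma$ is smooth, on an interval $[-\eta,T+\eta]$ in (i) and on $\R/T\mathbb Z$ in (ii).

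Put $q(t)=(\dv F-\delta)(\gamma(t))$. Choose a smooth function $a$, periodic in (ii), so close to $q/n$ that $|na-q|<\delta(\gamma)$ and that $\int_0^Tna\,dt$ is as close to $I_\delta(\gamma)$ as we wish. Define
\[
W(t,x)=\dot\gamma(t)+a(t)(x-\gamma(t))-F(x).
\]
At $x=\gamma(t)$ we have $|W|<\delta$ and $|\dv W|=|na-\dv F|<2\delta$. Apply Lemma~\ref{lem:cut} with the gauge $2\delta$ and the moving point $\gamma(t)$. For the resulting $V$, the displacement $y=x-\gamma(t)$ obeys $\dot y=a(t)y$ as long as it is small.

In (i), multiply $V$ by a smooth function of $t$ with values in $[0,1]$, equal to $1$ on $[0,T]$ and supported in $(-\eta,T+\eta)$, and extend periodically. Then $\gamma|_{[0,T]}$ is a solution and $\log J^V_T(\gamma(0))=\int_0^Tna\,dt$. In (ii) we can arrange $\int_0^Ta\,dt<0$, and then the periodic solution $\gamma$ attracts all nearby solutions.

We turn to (iii). If $\gamma$ is an equilibrium, use the construction above with the constant $a=q/n$. The field $W$ is time-invariant and vanishes at $\gamma$, so Lemma~\ref{lem:cut} applies for every $n\ge1$.

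Otherwise we may assume that $\gamma$ parametrizes an embedded closed $C^2$ curve $\Gamma$. This is clear for a periodic orbit. For $n\ge3$ it follows by mollification and Whitney's theorem that embeddings of the circle are $C^1$-dense among its smooth maps into $\R^n$ \cite[Chapter 2]{Hirsch}. In the coordinates \eqref{eq:tube}, let $G$ be the $C^1$ field
\[
\dot\theta=1,\qquad \dot y=a(\theta)y .
\]
With $j(\theta)=|\det D\Psi(\theta,0)|$, we have on $\Gamma$
\[
G=\dot\gamma,\qquad \dv G=(\log j)'+(n-1)a .
\]
Choose a smooth periodic $a$ that makes the last expression so close to $q$ that it differs from $q$ by less than $\delta(\gamma)$ and has negative integral. Since $j$ is periodic, $\int_0^Ta\,d\theta<0$, so $\Gamma$ is an attracting periodic orbit of $G$. On $\Gamma$, the field $W=G-F$ satisfies $|W|<\delta$ and $|\dv W|<2\delta$, and it vanishes if $\gamma$ is an orbit of \eqref{eq:sys}. Lemma~\ref{lem:cut} gives a time-invariant $2C_n\delta$-perturbation $V$ with $F+V=G$ near $\Gamma$.
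\end{proof}

The next lemma turns a possibly discontinuous potential into a smooth density.

\begin{lemma}\label{lem:smooth}
Let $D\subset\Omega$ be open and let $u:D\to\R$ be locally bounded and Borel. Suppose that
\begin{equation}\label{eq:pot}
u(\gamma(T))-u(\gamma(0))\ge-I_\delta(\gamma)
\end{equation}
for every $\delta$-path $\gamma:[0,T]\to D$. Then some $\rho\in C^\infty(D)$ satisfies \eqref{eq:ineq} everywhere on $D$.
\end{lemma}

\begin{proof}
We first find a positive $r\in C^\infty(D)$ such that, for all $x\in D$ and $|w-x|\le r(x)$,
\begin{equation}\label{eq:radius}
w\in D,\qquad |F(x)-F(w)|+|F(x)\cdot\nabla r(x)|<\delta(w),\qquad (\dv F-\delta)(w)<\dv F(x).
\end{equation}
Let $(\psi_j)_{j\ge1}$ be a locally finite smooth partition of unity on $D$ with compact supports. There are $e_j>0$ such that \eqref{eq:radius} holds at $x\in\supp\psi_j$ whenever $r(x)+|\nabla r(x)|\le e_j$. Take $r=\sum_jc_j\psi_j$, with $c_j>0$ and $c_j\max(\psi_j+|\nabla\psi_j|)\le2^{-j}e_j$. Then $r(x)+|\nabla r(x)|$ is at most the largest $e_j$ for which $x\in\supp\psi_j$, as required.

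Let $\kappa$ be a smooth probability density supported in the open unit ball, and put
\[
\tilde u(x)=\int u(x+r(x)z)\kappa(z)\,dz=r(x)^{-n}\int u(w)\,\kappa\Big(\frac{w-x}{r(x)}\Big)dw .
\]
The second expression shows that $\tilde u\in C^\infty(D)$. Fix $x\in D$, and take $t>0$ so small that $\phi_s(x)\in D$ for $s\in[0,t]$. For $|z|\le1$, the curve $s\mapsto\phi_s(x)+r(\phi_s(x))z$ is a $\delta$-path in $D$ by \eqref{eq:radius}. Apply \eqref{eq:pot} to it, integrate against $\kappa(z)\,dz$, divide by $t$, and let $t\to0$. This gives
\[
F\cdot\nabla\tilde u(x)\ge-\int(\dv F-\delta)(x+r(x)z)\kappa(z)\,dz>-\dv F(x).
\]
Hence $\rho=e^{\tilde u}$ satisfies $\dv(\rho F)=\rho\,(F\cdot\nabla\tilde u+\dv F)>0$.
\end{proof}

To construct a density near infinity, we use the following condition.
\begin{itemize}
\item[(M)] Every invariant probability measure $\mu$ of \eqref{eq:sys} with compact support in $\Omega$ satisfies $\int\dv F\,d\mu>0$.
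\end{itemize}

\begin{lemma}\label{lem:meas}
{\rm(i)} Condition {\rm(d)} of Theorem~\ref{th:converse} implies {\rm(M)}.

{\rm(ii)} If {\rm(M)} holds and $K\subset\Omega$ is compact, there is a positive $\sigma\in C^\infty(\R^n)$ with $\dv(\sigma F)\ge1$ on $K$.
\end{lemma}

\begin{proof}
(i) By Poincar\'e recurrence, $\mu$-almost every point is an $\omega$-limit point of its own solution. Lemma~\ref{lem:rec}(ii) puts these points in $R_{\delta/2}$, and Lemma~\ref{lem:rec}(i) gives $\supp\mu\subset R_\delta$. Invariance implies $\int F\cdot\nabla\log\rho\,d\mu=0$. Thus $\int\dv F\,d\mu=\int\rho^{-1}\dv(\rho F)\,d\mu>0$.

(ii) Suppose that no function $\dv F+F\cdot\nabla u$ with $u\in C^\infty(\R^n)$ is strictly positive on $K$. These functions form an affine subspace of $C(K)$ that misses the open cone of strictly positive functions. The Hahn--Banach theorem gives a probability measure $\mu$ on $K$ with
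\[
\int(\dv F+F\cdot\nabla u)\,d\mu\le0\qquad\text{for all }u\in C^\infty(\R^n).
\]
Scaling $u$, we get $\int\dv F\,d\mu\le0$ and $\int F\cdot\nabla u\,d\mu=0$. The last identity extends to $u\in C^1(\R^n)$ by approximation. Applied to $u\circ\phi_t$, it gives $\frac d{dt}\int u\circ\phi_t\,d\mu=0$. So $\mu$ is invariant, contrary to (M). Hence $\dv F+F\cdot\nabla u>0$ on $K$ for some smooth $u$, and we take for $\sigma$ a large multiple of $e^u$.
\end{proof}

We now glue these local densities together. Recall that $A$ is \emph{Lyapunov stable} if every neighbourhood of $A$ contains the forward orbit of some neighbourhood of $A$.

\begin{lemma}\label{lem:glue}
Assume {\rm(M)} and that solutions are uniformly bounded.
\begin{itemize}
\item[\rm(i)] Outside some ball there is an integrable $C^\infty$ function satisfying \eqref{eq:ineq} everywhere.
\item[\rm(ii)] If $A$ is Lyapunov stable, then $A$ has a strict $C^\infty$ Lyapunov density.
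\item[\rm(iii)] If some $\rho_*\in C^\infty(\Omega)$ satisfies \eqref{eq:ineq} everywhere, then $A$ has a strict $C^\infty$ Lyapunov density.
\end{itemize}
\end{lemma}

\begin{proof}
By uniform boundedness there are open balls $N_k\supset A$, indexed by the integers $k\le3$, whose union is $\R^n$ and such that $N_k$ contains the forward orbit of $\overline N_{k+1}$. In case (ii), Lyapunov stability lets us continue this sequence for $k>3$ by $\eps_k$-neighbourhoods of $A$ with $\eps_k\to0$. Let $\mathcal I=\mathbb Z$ in case (ii), and $\mathcal I=\{k\le0\}$ in case (i).

For $k\in\mathcal I$ put $K_k=\overline N_k\setminus N_{k+2}$. This is a compact subset of $\Omega$ disjoint from $\overline N_{k+3}$. Cutting off the function from Lemma~\ref{lem:meas}(ii), we obtain a nonnegative $\sigma_k\in C_c^\infty(\Omega)$ with
\[
\sigma_k>0\ \text{ and }\ \dv(\sigma_kF)\ge1\ \text{ on }K_k,\qquad \sigma_k=0\ \text{ on }N_{k+3}.
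\]
Let $M_k=\max|\dv(\sigma_kF)|$. Starting from $c_0=1$, choose $c_k>0$ so that
\[
c_k\ge3M_{k-1}c_{k-1}\quad(k\in\mathcal I),\qquad c_k\int\sigma_k\,dx\le2^k\quad(k<0).
\]
Only now do we choose cut-off functions. Lemma~\ref{lem:slow} applies to $\overline N_{k+1}$ and $N_k$ for every $T$. It therefore gives $\chi_k\in C_c^\infty(N_k)$ with $0\le\chi_k\le1$, $\chi_k=1$ on $\overline N_{k+1}$, and
\[
c_k\sigma_k\,F\cdot\nabla\chi_k\ge-c_{k-1}/3 .
\]
Define $\rho=\sum_{k\in\mathcal I}c_k\chi_k\sigma_k$.

Near a point of $N_j\setminus N_{j+1}$ with $j\in\mathcal I$, only the terms $k=j,\,j-1,\,j-2$ can be nonzero, and $\chi_{j-1}=\chi_{j-2}=1$. The point lies in both $K_j$ and $K_{j-1}$. Hence $\rho$ is smooth and positive there, and
\[
\dv(\rho F)\ge-\frac{c_{j-1}}3+c_{j-1}-M_{j-2}c_{j-2}\ge\frac{c_{j-1}}3>0 .
\]
The sets $N_j\setminus N_{j+1}$ cover $\R^n\setminus N_1$ in case (i), and cover $\Omega$ in case (ii). The terms with $k<0$ have summable integrals, and only finitely many of the other terms are nonzero outside a given neighbourhood of $A$. This proves (i) and (ii).

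For (iii), repeat the construction for (i), but take for $\sigma_0$ a multiple of $\rho_*$ with $\dv(\sigma_0F)\ge1$ on $K_0$. The constant $M_0$ is not used, and $\chi_0$ can be chosen as before because $\sigma_0$ is bounded on $K_0$. The estimates outside $N_1$ are unchanged. On $N_1\setminus N_2$ we have $\rho=c_0\sigma_0+c_{-1}\sigma_{-1}>0$ and $\dv(\rho F)\ge c_0-M_{-1}c_{-1}>0$. On $N_2\setminus A$ we have $\rho=c_0\sigma_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
(a)$\Rightarrow$(b). The solutions attracted by a sink neither converge to $A$ nor tend to infinity.

(b)$\Rightarrow$(c). Let $\delta$ be as in (b) and put $\delta_1=\delta/(2C_n)$. By Lemma~\ref{lem:close}(ii), no $\delta_1$-loop has $I_{\delta_1}<0$. For $n\ge3$, Lemma~\ref{lem:close}(iii) gives the same conclusion from the time-invariant version of (b).

(c)$\Rightarrow$(d). Let $D$ be a class of $R_\delta$ and fix $x_0\in D$. For $x\in D$ define
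\[
u(x)=\sup\{-I_\delta(\gamma):\ \gamma\text{ is a $\delta$-path from $x_0$ to $x$}\}.
\]
There are $\delta$-paths $\gamma_1$ from $x_0$ to $x$ and $\gamma_2$ from $x$ to $x_0$. Any competitor in the supremum, followed by $\gamma_2$, is a loop. Hence (c) gives
\[
-I_\delta(\gamma_1)\le u(x)\le I_\delta(\gamma_2).
\]
Moving the endpoint $x$ of these paths shows that $u$ is locally bounded. Doing the same for each competitor shows that $u$ is lower semicontinuous, and thus Borel. Concatenation of paths gives \eqref{eq:pot}. Lemma~\ref{lem:smooth} now provides $\rho$ on $D$. The classes are open and disjoint, so this defines $\rho$ on $R_\delta$.

(d)$\Rightarrow$(a) is Step 1 in the proof of Theorem~\ref{th:direct}.

Suppose now that solutions are uniformly bounded. Then (d) implies (M) by Lemma~\ref{lem:meas}(i), and Lemma~\ref{lem:glue}(i) supplies $\rho_\infty$. So (e) holds with $C^\infty$ functions. Theorem~\ref{th:direct} gives (e)$\Rightarrow$(f), and (f)$\Rightarrow$(a) is immediate.

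Finally, each of (a), (b) and (f) implies its time-invariant version. Each of those versions implies the time-invariant version of (b), which for $n\ge3$ implies (c).
\end{proof}

\section{Densities on the Whole Complement}\label{sec:global}

We return to densities defined on all of $\Omega$, as in \cite{Rantzer01,KWL}. For a general $A$, a strict density of this kind expresses a robust bound on the compression of volume. For a Lyapunov stable $A$, it expresses exactly robust almost global stability.

\begin{theorem}[Existence of a strict Lyapunov density]\label{th:global}
Let the solutions of \eqref{eq:sys} be uniformly bounded.

{\rm(1)} Let $n\ge2$. Then $A$ has a strict Lyapunov density if and only if there is a gauge $\delta$ such that, for every compact $K\subset\Omega$,
\begin{equation}\label{eq:compress}
\inf\big\{J^V_t(x):\ V\text{ is a $\delta$-perturbation},\ t\ge0,\ x\in K,\ \phi_t^V(x)\in K\big\}>0 .
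\end{equation}

{\rm(2)} Let $n\ge1$ and let $A$ be Lyapunov stable. Then the following are equivalent.
\begin{itemize}
\item[\rm(i)] $A$ has a strict Lyapunov density.
\item[\rm(ii)] $A$ is robustly almost globally stable.
\item[\rm(iii)] For some gauge $\delta$, $A$ is almost globally stable under every time-invariant $\delta$-perturbation.
\item[\rm(iv)] Condition {\rm(M)} holds.
\end{itemize}
In both parts the density, when it exists, can be taken $C^\infty$.
\end{theorem}

\begin{remark}
As the proof shows, in the plane (M) means that the divergence is positive at every equilibrium in $\Omega$ and has positive mean on every periodic orbit in $\Omega$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:global}]
(1) Given a strict density $\rho$, take $\delta=\dv(\rho F)/(\rho+|\nabla\rho|)$. A solution segment that ends in $\Omega$ lies in $\Omega$, so \eqref{eq:liouville} gives $\rho(\phi^V_t(x))J_t^V(x)\ge\rho(x)$. The infimum in \eqref{eq:compress} is therefore at least $\min_K\rho/\max_K\rho$.

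Conversely, assume \eqref{eq:compress} and put $\delta_1=\delta/(2C_n)$. Exhaust $\Omega$ by compact sets $K_j$, $j\ge1$, with $K_j\subset\operatorname{int}K_{j+1}$. Combine Lemma~\ref{lem:close}(i) with \eqref{eq:compress} for $K_{j+1}$. This gives constants $0\le L_1\le L_2\le\cdots$ such that $I_{\delta_1}(\gamma)\ge-L_j$ for every $\delta_1$-path with both ends in $K_j$. For $x\in\Omega$ define
\[
u(x)=\sup\{-L_i-I_{\delta_1}(\gamma):\ i\ge1,\ \gamma\text{ is a $\delta_1$-path from a point of $K_i$ to $x$}\}.
\]
A short arc of a solution ending at $x$ shows that $u(x)>-\infty$. If $x\in K_j$, each term in the supremum is at most $L_{\max(i,j)}-L_i\le L_j$. As before, $u$ is lower semicontinuous, so it is locally bounded, and it satisfies \eqref{eq:pot} for the gauge $\delta_1$. Lemma~\ref{lem:smooth} gives $\rho_*\in C^\infty(\Omega)$ satisfying \eqref{eq:ineq} everywhere. Now (M) holds by Lemma~\ref{lem:meas}(i), and Lemma~\ref{lem:glue}(iii) gives a strict $C^\infty$ Lyapunov density.

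(2) Theorem~\ref{th:direct} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Lemma~\ref{lem:glue}(ii) gives (iv)$\Rightarrow$(i), with a $C^\infty$ density.

It remains to prove (iii)$\Rightarrow$(iv). For $n\ge3$ this follows from Theorem~\ref{th:converse} and Lemma~\ref{lem:meas}(i). Let $n\le2$, and suppose that $\mu$ violates (M). Then $\mu$-almost every point is recurrent. On the line a recurrent point is an equilibrium. In the plane it is an equilibrium or lies on a periodic orbit, by the Poincar\'e--Bendixson theory. By Birkhoff's theorem, the time averages of $\dv F$ have $\mu$-integral $\int\dv F\,d\mu\le0$. So $\dv F$ has nonpositive mean on some equilibrium or periodic orbit in $\Omega$. For every gauge $\delta_1$, this orbit is a $\delta_1$-loop with $I_{\delta_1}<0$. Lemma~\ref{lem:close}(iii) with $\delta_1=\delta/(2C_n)$ then contradicts (iii).
\end{proof}

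\section{Examples}\label{sec:examples}

Example~\ref{ex:stop} is covered by Theorem~\ref{th:direct} but not by the theorem of \cite{KWL}. It also shows that the plain converse of the latter is false, even for a Lyapunov stable equilibrium. Example~\ref{ex:saddle} illustrates the role of the divergence in Definition~\ref{def:robust}, and shows that Lyapunov stability cannot be omitted from Theorem~\ref{th:global}(2).

\begin{example}[A localized density but no Lyapunov density]\label{ex:stop}
Let $n\ge2$ and $A=\{0\}$. Take a dense sequence of distinct unit vectors $\theta_k$, $k\ge1$, and put $p_k=2^{-k}\theta_k$. Let $f\in C^\infty(\R^n)$ be nonnegative and equal to $1$ for $|x|\ge1$. Assume that its zeros in $\Omega$ are exactly the $p_k$, and that its Hessian is positive definite at each of them. Such an $f$ is obtained by constructing it on $\Omega$ and multiplying by a positive factor that decays fast enough at the origin together with its derivatives. Consider
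\[
\dot x=-f(x)\,x .
\]
Since $|x|$ never increases, $A$ is Lyapunov stable and solutions are uniformly bounded. In polar coordinates $x=r\theta$,
\begin{equation}\label{eq:polar}
\dv(\rho F)=-r^{1-n}\,\partial_r(r^nf\rho).
\end{equation}

Suppose $\rho$ were a Lyapunov density. By continuity and \eqref{eq:polar}, $r^nf\rho$ would be nonnegative and nonincreasing in $r$ along every ray. It vanishes at $p_k$, so $\rho(r\theta_k)=0$ for all $r>1$ and all $k$. By continuity $\rho=0$ on $\{|x|>1\}$, a contradiction.

On the other hand, the annuli $D_k=\{\frac34<2^k|x|<\frac54\}$ are disjoint. Choose a gauge that equals $|F|$ outside their union. There $|x|$ has negative derivative along every $\delta$-path, so $R_\delta\subset\bigcup_kD_k$. On $D_k$ put
\[
\rho=\frac{|\theta-\theta_k|^4}{r^{n+1}f},\qquad \rho(p_k)=0 .
\]
Near $p_k$ we have $\rho=O(|x-p_k|^2)$ and $\nabla\rho=O(|x-p_k|)$, so $\rho$ is $C^1$. By \eqref{eq:polar}, $\dv(\rho F)=r^{-n-1}|\theta-\theta_k|^4$, which is positive almost everywhere. Together with $\rho_\infty=r^{-n-1}$ on $\{|x|>1\}$, this is a localized Lyapunov density. Hence $A$ is almost globally stable.
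\end{example}

\begin{example}[A saddle between two sinks]\label{ex:saddle}
For $\lambda>0$, consider
\[
\dot x_1=x_1-x_1^3,\qquad \dot x_2=-\lambda x_2 .
\]
Here $F=-\nabla U$, where $U=\frac14x_1^4-\frac12x_1^2+\frac\lambda2x_2^2$ has compact sublevel sets. So solutions are uniformly bounded.

First let $A=\{(\pm1,0)\}$. This set is asymptotically stable and almost globally stable for every $\lambda$. The only measure to be tested in (M) is the point mass at the saddle, where $\dv F=1-\lambda$. By Theorem~\ref{th:global}(2), a strict Lyapunov density exists, and almost global stability is robust, exactly when $\lambda<1$. The usual topologies do not detect this threshold. For every $\lambda$, a $C^0$-small perturbation can turn the saddle into a sink, whereas a $C^1$-small one cannot.

Now let $A$ consist of all three equilibria, so that it is not Lyapunov stable. Then $\delta=|F|$ is a gauge, and $U$ decreases strictly along $\delta$-paths. Thus $R_\delta$ is empty, and $A$ is robustly almost globally stable for every $\lambda$ by Theorem~\ref{th:converse}.

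Nevertheless, for $\lambda>1$ there is no strict density on all of $\Omega$, for the reason found in \cite{Angeli03}. The solution from $(\eps,1)$ reaches the line $x_1=\frac12$ at a time $T_\eps$ and a point $z_\eps$, where $T_\eps\to\infty$ and $z_\eps\to(\frac12,0)\in\Omega$ as $\eps\downarrow0$. Since $\dv F\le1-\lambda$, formula \eqref{eq:liouville} gives
\[
\rho(\eps,1)\le\rho(z_\eps)\,e^{(1-\lambda)T_\eps}\longrightarrow0
\]
for every Lyapunov density $\rho$. Hence $\rho(0,1)=0$.
\end{example}

\section{Conclusion}

In continuous time, a Lyapunov density is needed only on the approximate closed orbits outside the target and near infinity. For $n\ge2$ and uniformly bounded solutions, the strict form of this condition is necessary and sufficient for robust almost global stability, with no local stability assumption. Uniform boundedness is used only to construct an integrable density near infinity; without it we characterize robust convergence to $A$ or to infinity. We have not treated aperiodic perturbations, and we have not decided whether time-invariant perturbations suffice in the plane when $A$ is not Lyapunov stable.

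\begin{thebibliography}{99}
\bibitem{Milnor} J. Milnor, ``On the concept of attractor,'' \emph{Comm. Math. Phys.}, vol. 99, 1985.
\bibitem{Rantzer01} A. Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Systems Control Lett.}, vol. 42, pp. 161--168, 2001.
\bibitem{PPR} S. Prajna, P. A. Parrilo and A. Rantzer, ``Nonlinear control synthesis by convex optimization,'' \emph{IEEE Trans. Automat. Control}, vol. 49, 2004.
\bibitem{VM} U. Vaidya and P. G. Mehta, ``Lyapunov measure for almost everywhere stability,'' \emph{IEEE Trans. Automat. Control}, vol. 53, 2008.
\bibitem{RVFG} R. Rajaram, U. Vaidya, M. Fardad and B. Ganapathysubramanian, ``Stability in the almost everywhere sense: a linear transfer operator approach,'' \emph{J. Math. Anal. Appl.}, vol. 368, 2010.
\bibitem{KWL} \"O. Karabacak, R. Wisniewski and J. Leth, ``On the almost global stability of invariant sets,'' \emph{Proc. European Control Conference}, pp. 1648--1653, 2018; arXiv:1609.07539.
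\bibitem{MK} I. Masubuchi and T. Kikuchi, ``Lyapunov density criteria for time-varying and periodically time-varying nonlinear systems with converse results,'' \emph{SIAM J. Control Optim.}, vol. 59, pp. 223--241, 2021.
\bibitem{Rantzer02} A. Rantzer, ``A converse theorem for density functions,'' \emph{Proc. 41st IEEE Conference on Decision and Control}, 2002.
\bibitem{Monzon} P. Monz\'on, ``On necessary conditions for almost global stability,'' \emph{IEEE Trans. Automat. Control}, vol. 48, 2003.
\bibitem{LW} P. Lorenzetti and G. Weiss, ``The strong stability of the Perron--Frobenius semigroup and almost global attractivity,'' arXiv:2607.07331, 2026.
\bibitem{Angeli03} D. Angeli, ``Some remarks on density functions for dual Lyapunov methods,'' \emph{Proc. 42nd IEEE Conference on Decision and Control}, 2003.
\bibitem{Angeli04} D. Angeli, ``An almost global notion of input-to-state stability,'' \emph{IEEE Trans. Automat. Control}, vol. 49, 2004.
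\bibitem{CLS} F. H. Clarke, Yu. S. Ledyaev and R. J. Stern, ``Asymptotic stability and smooth Lyapunov functions,'' \emph{J. Differential Equations}, vol. 149, 1998.
\bibitem{TP} A. R. Teel and L. Praly, ``A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 5, 2000.
\bibitem{Conley} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, 1978.
\bibitem{Hurley} M. Hurley, ``Noncompact chain recurrence and attraction,'' \emph{Proc. Amer. Math. Soc.}, vol. 115, 1992.
\bibitem{Franks} J. Franks, ``Necessary conditions for stability of diffeomorphisms,'' \emph{Trans. Amer. Math. Soc.}, vol. 158, 1971.
\bibitem{Mane} R. Ma\~n\'e, ``Lagrangian flows: the dynamics of globally minimizing orbits,'' \emph{Bol. Soc. Brasil. Mat.}, vol. 28, 1997.
\bibitem{Sullivan} D. Sullivan, ``Cycles for the dynamical study of foliated manifolds and complex manifolds,'' \emph{Invent. Math.}, vol. 36, 1976.
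\bibitem{Furtat} I. Furtat, ``Optimal weighted volume dissipativity and Sobolev regularity at limiting rate,'' arXiv:2611.32061, 2026.
\bibitem{Hirsch} M. W. Hirsch, \emph{Differential Topology}. Springer, 1976.
\end{thebibliography}

\end{document}
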